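\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\hat}{\widehat}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Rad}{\mathrm{Rad}}

\title{A Short Proof of the Excess Risk Bound\\ for Conditional Quantile Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Zhang, Wilkins-Reeves, Lee, and
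Hofleitner (2026), which bounds the excess risk of a predictor trained on target
data together with reweighted, synthetically labeled source data. The theorem has
two parts, one for the squared loss and one for Lipschitz losses, and they were
proved by separate arguments. We obtain both from one integration by parts in the
label. We control the sampling error by a four-line inequality that takes the place
of both symmetrization and the contraction theorem, so that McDiarmid's inequality
is the only result quoted. The proof needs no additional assumption, and it shows
that the Monte Carlo term of the original bound can be deleted.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When a target domain has few labeled observations, one can borrow covariates from
related source domains and label them with a generative model. Transfer learning
through conditional quantile matching (TLCQM; \citealp{zhang2026}) does this with a
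combination of source generators calibrated to the target responses. Its main
guarantee, Theorem~3.4 of that paper, measures the price of imperfect labels. If a
fraction $\lambda$ of the labels is synthetic, and their conditional distribution
function has integrated squared error $\hat\Delta$, then the price is at most of order
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\lambda^2(\hat\Delta+1/M')$ for the \emph{squared loss} on a convex class,
when each label averages $M'$ draws;
\item $\lambda\hat\Delta^{1/2}$ for a \emph{Lipschitz loss} on any class, when each
label is one draw.
\end{enumerate}

The original proof, which is the only earlier one that we know, decomposes the risk
once for each part. For (a), it uses a Hilbert space projection, splits the label
error into bias and variance, and bounds the bias by $\hat\Delta$. For (b), it couples
true and synthetic labels through their quantiles and bounds a Wasserstein distance
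by $\hat\Delta^{1/2}$. Both parts invoke the classical Rademacher bound, which
rests on symmetrization, contraction, and concentration.

Our starting point is that a change in the law of the labels acts only through the
\emph{derivative of the excess loss with respect to the label}. For a Lipschitz loss
this derivative is bounded, which gives (b). For the squared loss it is twice the
difference between the optimal predictor and the candidate, which gives (a). The
contributions are the following.
\begin{enumerate}[leftmargin=*]
\item {\bf One argument for both parts:} Each part of
Theorem~\ref{thm:main} follows from the single inequality \eqref{eq:master}. We use
no projection, bias--variance decomposition, coupling, or Wasserstein distance.

\item {\bf No symmetrization:} We prove the required Rademacher bound
(Proposition~\ref{prop:dev}) directly, without a ghost sample and without quoting a
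contraction theorem.

\item {\bf A stronger statement:} The term $1/M'$ disappears, the class need not be
closed, and the constants are explicit.
\end{enumerate}
The complete proof occupies Appendices~\ref{app:dev} and~\ref{app:main}.
Appendix~\ref{app:related} identifies the sources of its ingredients.

\subsection{Notation}

Covariates lie in a measurable space $\mathcal X$ and responses in
$\mathcal Y\subset\mathbb R$. The target law is $P^{(0)}$, the source laws are
$P^{(1)},\dots,P^{(K)}$, and $P_X^{(k)}$ denotes a covariate marginal. A pair $(X,Y)$
without indices is a fresh draw from $P^{(0)}$, and $F^{(0)}(\cdot|x)$ is the
cumulative distribution function (CDF) of $Y$ given $X=x$. The signs
$\sigma_1,\sigma_2,\dots$ are uniform on $\{-1,1\}$ and independent of each other and
of the data. As usual, suprema over the function class are taken to be measurable.

\section{The TLCQM Framework}
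\label{sec:method}

We recall the procedure of \citet{zhang2026} to the extent that the theorem
requires.

\subsection{Calibrated Responses}

TLCQM fits a generator $\hat g^{(k)}$ in each source domain and a coefficient vector
$\hat{\bm\beta}$ with $\norm{\hat{\bm\beta}}_1\le B_\beta$. From a vector
$\bm\eta=(\eta_1,\dots,\eta_K)$ of independent noise variables, it produces the
\emph{calibrated response}
\[
z(x,\bm\eta)=\hat\beta_0+\sum_{k=1}^K\hat\beta_k\,\hat g^{(k)}(x,\eta_k).
\]
Let $\hat G(\cdot|x)$ be the CDF of $z(x,\bm\eta)$. The calibration error, written
$\hat\Delta(\hat{\bm\beta})$ in the original paper, is
\[
\hat\Delta=\E\int_{\mathbb R}\big[F^{(0)}(t|X)-\hat G(t|X)\big]^2\,dt .
\]
The procedure also fits estimates $\hat w_k$ of the density ratios
$w_k=dP_X^{(0)}/dP_X^{(k)}$. The manner of fitting will play no role.

\subsection{The Augmented Sample}

There are $n_k$ observations from $P^{(k)}$ for $k=0,\dots,K$, all independent. Put
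$N=\sum_{k=0}^Kn_k$ and $\lambda=(N-n_0)/N$, and list the pooled covariates as
$X_1,\dots,X_N$. Each receives a label $Z_i$, a true weight $W_i$, and a fitted weight
$\hat W_i$.
\begin{itemize}[leftmargin=*]
\item {\bf Target observation:} $Z_i$ is the observed response, and
$W_i=\hat W_i=1$.
\item {\bf Observation from source $k$:} $W_i=w_k(X_i)$, $\hat W_i=\hat w_k(X_i)$, and
\begin{equation}
\label{eq:label}
Z_i=\frac1{M'}\sum_{j=1}^{M'}z(X_i,\bm\eta_{ij}),
\end{equation}
where the $\bm\eta_{ij}$ are independent copies of $\bm\eta$. A single calibrated draw
is the case $M'=1$.
\end{itemize}

\begin{remark}
\label{rem:shared}
The original formula for the averaged label puts no index $i$ on the noise. The
original proof applies a concentration bound for independent summands, so we take the
noise to be drawn afresh for each $i$. Appendix~\ref{app:shared} covers the other
reading, in which all observations share the same $M'$ noise vectors.
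\end{remark}

\section{Theoretical Analysis}
\label{sec:theory}

Fix a symmetric loss $\ell$ and a class $\cF$ of functions from $\mathcal X$ to
$\mathcal Y$. Let $f^{(0)}$ minimize the target risk $R(f)=\E\,\ell(Y,f(X))$ over $\cF$,
and write $\cE(f)=R(f)-R(f^{(0)})$ for the excess risk. The TLCQM empirical risk
minimizer (ERM) is
\begin{equation}
\label{eq:erm}
\hat f\in\argmin_{f\in\cF}\ \frac1N\sum_{i=1}^N\hat W_i\,\ell\big(Z_i,f(X_i)\big).
\end{equation}

\subsection{Assumptions}

We keep the two assumptions of \citet{zhang2026}.

\begin{assumption}[Loss and weights]
\label{ass:loss}
Some compact interval $J$ contains $\mathcal Y$ and the calibrated responses, and
$|\ell(y,y')|\le B_\ell$ and $|\ell(y,y')-\ell(y,y'')|\le B_\ell|y'-y''|$ for
$y,y',y''\in J$. Each density ratio $w_k$ exists and is at most $B_w$.
\end{assumption}

\begin{assumption}[Bounded generators]
\label{ass:gen}
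In each domain $k=0,\dots,K$, the response at $x$ has the law of $g^{(k)}(x,\eta)$ for
some function $g^{(k)}$. All the functions $g^{(k)}$ and $\hat g^{(k)}$ are bounded by
$B_g$ in absolute value.
\end{assumption}

Since $w_k$ has mean one, $B_w\ge1$. With $B=\max\{B_g,B_\beta,B_\beta B_g\}$, the
target responses and the calibrated responses lie in the interval
\[
I=J\cap[-B,B],\qquad\text{whose length we denote by }D\le 2B .
\]
This is our only use of Assumption~\ref{ass:gen}. For a function $u$ on
$\mathcal X\times I$, put $\norm{u}^2=\E\int_Iu(X,t)^2\,dt$. The two conditional CDFs
agree outside $I$, so $\hat\Delta=\norm{F^{(0)}-\hat G}^2$.

\subsection{Uniform Deviation}

The Rademacher complexity of $\cF$ on the pooled covariates is
\[
\Rad_N(\cF)=\frac1N\,\E\sup_{f\in\cF}\Big|\sum_{i=1}^N\sigma_if(X_i)\Big| .
\]

\begin{proposition}
\label{prop:dev}
Let the pairs $(X_i,Z_i)$ be independent, and let $\cF$ be uniformly bounded. Suppose
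that $\xi_i(f)$ is a function of $(X_i,Z_i)$ such that $|\xi_i(f)|\le2L$ and
$|\xi_i(f)-\xi_i(h)|\le L|f(X_i)-h(X_i)|$ for all $f,h\in\cF$. Then, for
$\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sup_{f\in\cF}\frac1N\sum_{i=1}^N\big[\E\xi_i(f)-\xi_i(f)\big]
\le 2L\,\Rad_N(\cF)+L\sqrt{\frac{8\log(1/\delta)}{N}} .
\]
\end{proposition}

Bounds of this form are classical \citep{bartlett2002}. The direct proof is in
Appendix~\ref{app:dev}.

\subsection{Excess Risk Under the TLCQM Framework}

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{ass:loss} and~\ref{ass:gen} hold, and let the $\hat g^{(k)}$,
$\hat{\bm\beta}$, and $\hat w_k$ be computed from data independent of the training
observations and noise. For $\delta\in(0,1)$, put
\[
\varepsilon=\underbrace{B_\ell B_w\left[2\,\Rad_N(\cF)
+\sqrt{\frac{8\log(1/\delta)}{N}}\right]}_{\textbf{Generalization error}}
+\underbrace{\frac{2B_\ell}{N}\sum_{i=1}^N|\hat W_i-W_i|}_{\textbf{Weight error}} .
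\]
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\ell(y,y')=(y-y')^2$, the class $\cF$ is convex, and $M'\ge1$ is arbitrary,
then with probability at least $1-\delta$,
\[
\cE(\hat f)\le 2\varepsilon+8D\lambda^2\hat\Delta .
\]
\item If $M'=1$, then with no further condition on $\ell$ or $\cF$, with probability at
least $1-\delta$,
\[
\cE(\hat f)\le\varepsilon+2B_\ell\lambda\sqrt{D\hat\Delta} .
\]
\end{enumerate}
\end{theorem}

The sum $\sum_i|\hat W_i-W_i|$ is the quantity that \citet{zhang2026} denote by
$\sum_k\norm{\hat w_k-w_k}_1$. Hence Theorem~\ref{thm:main} contains both parts of their
Theorem~3.4, with constants depending only on $B_\ell,B_w,B_g$, and $B_\beta$. The proof
is in Appendix~\ref{app:main}. It works throughout with the excess loss
\begin{equation}
\label{eq:phi}
\phi_f(x,t)=\ell\big(t,f(x)\big)-\ell\big(t,f^{(0)}(x)\big),
\end{equation}
and it accounts for the terms of the bound as follows.
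\begin{itemize}[leftmargin=*]
\item {\bf Generalization and weight errors:} These come from one application of
Proposition~\ref{prop:dev} and from the minimality of $\hat f$.

\item {\bf Transfer error:} Integration by parts in $t$ gives, in both cases,
\begin{equation}
\label{eq:master}
\cE(\hat f)\le\varepsilon+\lambda\,\hat\Delta^{1/2}\,\norm{\partial_t\phi_{\hat f}} .
\end{equation}
The two rates correspond to two bounds on the last factor.

\item {\bf Monte Carlo error:} None appears. The squared loss is quadratic in the label,
but its excess loss is affine. An average of $M'$ draws therefore has the same expected
excess loss as one draw.
\end{itemize}

\section{Discussion}
\label{sec:discuss}

The faster rate in Theorem~\ref{thm:main}(a) is due to the loss and the convexity of the
class, and it already holds with one draw per label. Averaging can still help by reducing
variance, an effect that these worst-case bounds do not measure. \citet{zhang2026} also
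bound $\hat\Delta$ for their calibration estimator in their Theorem~3.5. That is a
separate result, which we neither use nor reprove, and it can be substituted into
Theorem~\ref{thm:main} unchanged.

Inequality \eqref{eq:master} yields intermediate rates as well. For the absolute loss
with $M'=1$, the quantity $|\partial_t\phi_f(x,t)|$ equals $2$ for $t$ between $f(x)$ and
$f^{(0)}(x)$ and vanishes elsewhere. If
$\E[f(X)-f^{(0)}(X)]^2\le\kappa\,\cE(f)$ on $\cF$, then
$\norm{\partial_t\phi_f}^2\le4\sqrt{\kappa\,\cE(f)}$, and \eqref{eq:master} gives
$\cE(\hat f)\le\max\{2\varepsilon,\ \kappa^{1/3}(16\lambda^2\hat\Delta)^{2/3}\}$.

\appendix

\section{Other Related Work}
\label{app:related}

{\bf Learning from synthetic data:} The setting and the theorem are due to
\citet{zhang2026}. Our proof shares with theirs the comparison of $\hat f$ with
$f^{(0)}$, the bound on the weight error, and the final use of Young's inequality.
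Absorbing a nuisance error into the curvature of the risk in this way is a standard
device; see \citet{foster2023}. For synthetic oversampling in classification,
\citet{xia2026} prove separate slow and fast rates, with transfer costs measured in
total variation and $\chi^2$-divergence.

\medskip\noindent
{\bf The Cram\'er distance and convexity:} The $L_2$ distance between two CDFs is known
to be dual to the $L_2$ norm of the derivative of a test function
\citep{dedecker2007,bellemare2017}. Inequality \eqref{eq:parts} below is a conditional
form of the easy half of this duality. What we add is the choice of the excess loss as
the test function, which produces both rates and removes $M'$. That the excess risk
controls the squared distance to $f^{(0)}$ on a convex class goes back to
\citet{lee1998}, and the midpoint argument for it appears in \citet{bartlett2006}.

\medskip\noindent
{\bf Rademacher bounds:} The usual proof of Proposition~\ref{prop:dev} symmetrizes with a
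ghost sample and then applies the contraction theorem
\citep[Theorem~4.12]{ledoux1991}. Ours adapts the proof of contraction by
\citet{meir2003}, which treats one coordinate at a time by means of a supremum over
pairs; see also \citet{maurer2016}. We observe that this argument applies directly to a
centered summand, so that no prior symmetrization is needed. Similar one-step
replacements are used in online learning \citep{rakhlin2012}, and the observation may be
folklore.

\section{Proofs}
\label{app:proof}

We quote one result, the bounded differences inequality of \citet{mcdiarmid1989}. If $S$
is a function of $n$ independent variables, and changing any one of them changes $S$ by at
most $c$, then with probability at least $1-\delta$,
\begin{equation}
\label{eq:mcd}
S\le\E S+c\sqrt{n\log(1/\delta)/2}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:dev}}
\label{app:dev}

\begin{proof}
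For each $i$ and each bounded deterministic function $A:\cF\to\mathbb R$,
\begin{align*}
\E\sup_f\big[2A(f)+\E\xi_i(f)-\xi_i(f)\big]
&\le\sup_f\big[A(f)+\E\xi_i(f)\big]+\E\sup_h\big[A(h)-\xi_i(h)\big]\\
&\stackrel{\text{(i)}}{\le}\E\sup_{f,h}\big[A(f)+A(h)+\xi_i(f)-\xi_i(h)\big]\\
&\stackrel{\text{(ii)}}{\le}\E\sup_{f,h}\big[A(f)+A(h)+Lf(X_i)-Lh(X_i)\big]\\
&\stackrel{\text{(iii)}}{=}\E\sup_f\big[2A(f)+2L\sigma_if(X_i)\big].
\end{align*}
Here (i) is $\sup\E\le\E\sup$. In (ii) we use the Lipschitz condition and drop the
absolute value, which is allowed because $f$ and $h$ can be interchanged. For (iii), average
the right side over the two values of $\sigma_i$.

Let $S=\sup_f\sum_i[\E\xi_i(f)-\xi_i(f)]$. For $i=1,\dots,N$ in turn, replace the $i$th
summand by $2L\sigma_if(X_i)$. No replacement decreases the expected supremum: condition on
the variables with indices other than $i$, and apply the display with $2A$ equal to the
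current sum of the other summands. Hence $\E S\le2LN\,\Rad_N(\cF)$. Changing one pair
$(X_i,Z_i)$ changes $S$ by at most $4L$, so \eqref{eq:mcd} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Condition on the $\hat g^{(k)}$, $\hat{\bm\beta}$, and $\hat w_k$, so that the pairs
$(X_i,Z_i)$ are independent. Let $Z=z(X,\bm\eta)$ be one calibrated draw at the target
covariate $X$. By \eqref{eq:phi}, we have $\cE(f)=\E\phi_f(X,Y)$ and
$|\phi_f|\le2B_\ell$. For the squared loss,
\begin{equation}
\label{eq:affine}
\phi_f(x,t)=\big[f(x)-f^{(0)}(x)\big]\big[f(x)+f^{(0)}(x)-2t\big].
\end{equation}

\noindent$\bullet$ {\bf Generalization and weight errors:} The variables
$\xi_i(f)=W_i\,\phi_f(X_i,Z_i)$ satisfy the conditions of Proposition~\ref{prop:dev} with
$L=B_\ell B_w$. For a target observation, $\E\xi_i(f)=\cE(f)$. For a source observation,
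$\E\xi_i(f)=\E\phi_f(X,Z)$. Indeed, the weight converts the law of $X_i$ into that of $X$,
and in case (a) the averaging in \eqref{eq:label} leaves the mean unchanged because
\eqref{eq:affine} is affine in $t$.

By \eqref{eq:erm}, $\sum_i\hat W_i\,\phi_{\hat f}(X_i,Z_i)\le0$, and therefore
$\sum_i\xi_i(\hat f)\le2B_\ell\sum_i|\hat W_i-W_i|$. Proposition~\ref{prop:dev} now shows
that, with probability at least $1-\delta$, the function $f=\hat f$ satisfies
\begin{equation}
\label{eq:mix}
(1-\lambda)\,\cE(f)+\lambda\,\E\phi_f(X,Z)\le\varepsilon .
\end{equation}

\noindent$\bullet$ {\bf Transfer error:} Since $\ell$ is symmetric, $\phi_f(x,\cdot)$ is
$2B_\ell$-Lipschitz on $I$. If $b$ is the right endpoint of $I$, then
$\phi_f(x,y)=\phi_f(x,b)-\int_I\partial_t\phi_f(x,t)\,\mathbf 1\{y\le t\}\,dt$ for
$y\in I$. Take $y=Y$ and $y=Z$. By Fubini's theorem and the Cauchy--Schwarz inequality,
every $f\in\cF$ satisfies
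\begin{equation}
\label{eq:parts}
\cE(f)-\E\phi_f(X,Z)
=\E\int_I\partial_t\phi_f(X,t)\big[\hat G(t|X)-F^{(0)}(t|X)\big]\,dt
\le\hat\Delta^{1/2}\,\norm{\partial_t\phi_f}.
\end{equation}
Adding $\lambda$ times \eqref{eq:parts} to \eqref{eq:mix} gives \eqref{eq:master}, namely
$\cE(\hat f)\le\varepsilon+\lambda\hat\Delta^{1/2}\norm{\partial_t\phi_{\hat f}}$.

\medskip
\noindent$\bullet$ {\bf The two rates:} Part (b) follows at once, since
$\norm{\partial_t\phi_f}\le2B_\ell\sqrt D$. In part (a), the midpoint of $f$ and $f^{(0)}$
belongs to $\cF$, so
\[
0\le\cE\Big(\frac{f+f^{(0)}}2\Big)
=\frac12\,\cE(f)-\frac14\,\E\big[f(X)-f^{(0)}(X)\big]^2 .
\]
Together with \eqref{eq:affine}, this gives
$\norm{\partial_t\phi_f}^2=4D\,\E[f(X)-f^{(0)}(X)]^2\le8D\,\cE(f)$. By
\eqref{eq:master} and Young's inequality,
\[
\cE(\hat f)\le\varepsilon+\sqrt{8D\lambda^2\hat\Delta\cdot\cE(\hat f)}
\le\varepsilon+4D\lambda^2\hat\Delta+\tfrac12\,\cE(\hat f),
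\]
which rearranges to (a).
\end{proof}

\subsection{Details for Remark~\ref{rem:shared}}
\label{app:shared}

This subsection is not part of the proof of Theorem~\ref{thm:main}. Suppose that in case
(a) the noise is shared, so that $\bm\eta_{ij}=\bm\eta_j$ for all $i$. Let $G'(\cdot|x)$ be
the empirical CDF of $z(x,\bm\eta_1),\dots,z(x,\bm\eta_{M'})$. Given the noise, the pairs
$(X_i,Z_i)$ are independent, and each source label is the mean of $G'(\cdot|X_i)$. The
preceding proof therefore applies conditionally, with $Z$ drawn from $G'(\cdot|X)$. It
gives (a) with $\hat\Delta$ replaced by
$\norm{F^{(0)}-G'}^2\le(\hat\Delta^{1/2}+\norm{G'-\hat G})^2$.

Each value $G'(t|x)$ has mean $\hat G(t|x)$ and variance at most $1/(4M')$, so
$\E\norm{G'-\hat G}\le\sqrt{D/(4M')}$. Changing one $\bm\eta_j$ changes this norm by at
most $\sqrt D/M'$. By \eqref{eq:mcd} and a union bound, with probability at least
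$1-2\delta$,
\[
\cE(\hat f)\le2\varepsilon
+8D\lambda^2\left[3\hat\Delta+\frac{D\,\big(1+2\log(1/\delta)\big)}{M'}\right].
\]
For fixed $\delta$, this is the original bound, including its term $1/M'$.

With shared noise, the coefficient of $1/M'$ must depend on $\delta$. To see this, let
$\mathcal X$ be a single point, let $K=1$ and $\hat w_1=w_1=1$, and let $\cF$ consist of the
constants in $[-1,1]$. Let $Y$ and $z(x,\eta)=\eta$ be uniform on $[-1,1]$, so that
$\hat\Delta=0$. As $n_1\to\infty$ with $n_0$, $M'$, and $\delta$ fixed, we have
$\varepsilon\to0$ and $\cE(\hat f)\to\bar\eta^2$, where $\bar\eta$ is the average of the
shared noise. Since $\mathbb P(\bar\eta>1/2)>0$, a Monte Carlo term $C/M'$ is too small
when $M'>4C$ and $\delta<\mathbb P(\bar\eta>1/2)$.

\end{document}
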